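\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\RR{{\mathbb R}}
\def\KK{{\mathbb K}}
\def\dd{\,\mathrm{d}}
\def\ee{\mathrm{e}}
\def\eps{\varepsilon}

\title{Robust Contracting under Ambiguity about Information:\\ The Shape and Size of Menus in Convex Contract Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal menus under adverse selection with a convex type space and a compact convex contract space, both of arbitrary dimension. Utilities take values in $[0,1]$. The agent's is bilinear, and the principal's is convex in the type and concave in the contract. The principal has variational preferences under which making the agent less informed never makes a prior less plausible. If some contract beats the outside option by $\eta$ for every type, then $O(\eps^{-2}\log(1/(\eps\eta)))$ contracts suffice to come within $\eps$ of the optimum, and this order is best possible. If the possible types distinguish contracts, an exactly optimal menu is generated by a single path of contracts. In a reinsurance model with bounded endowments where only the agent's mean belief is known, optimal contracts can be written on one index. For smooth utilities and interior endowments, ambiguity costs asymptotically half of the gains from trade as these become small. The case of a logarithmic agent and a risk-neutral principal is solved in closed form.
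\end{abstract}

\section{Introduction}

We study the menus offered by a principal who faces a privately informed agent and is ambiguous about the distribution of his type. Building on \cite{Page}, Backhoff-Veraguas, Beissner and Horst \cite{BBH} proved that optimal menus exist on arbitrary compact contract spaces. They also observed that the agent's utility is bilinear when types are beliefs and contracts are measured in utility units. They left open what optimal contracts look like, how much ambiguity matters, and whether types are pooled or separated. They expected these questions to require a less general framework or a case-by-case analysis.

We show that bilinearity yields a structure theory in every dimension, provided that the ambiguity extends to the agent's information. This means that whenever the principal finds a type distribution plausible, she finds its garblings at least as plausible. The condition holds under the worst-case criterion, and when she knows the mean type together with upper bounds on convex measures of dispersion. It excludes a single nondegenerate prior. The spaces of types and contracts are convex, and the principal's utility is convex in the type and concave in the contract. Common values are thus allowed, and monetary transfers are not required.

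Our main result, Theorem \ref{thm:size}, determines how many contracts such a principal needs. Normalize utilities to $[0,1]$ and suppose that some contract beats the outside option by $\eta$ for every type. Over all these models, the number of contracts needed to come within $\eps$ of the optimum is of the exact order
\[
\frac1{\eps^2}\log\frac1{\eps\eta}.
\]
The size of the type and contract spaces plays no role. Under a single prior, by contrast, menu sizes have no such bound; see \cite{HN,BGN} and Example \ref{ex:bayes}. Theorem \ref{thm:path} describes an exact optimum. If the types that the principal deems possible distinguish contracts, screening reduces to a concave control problem for one path of contracts, with no incentive constraints, and this problem has a solution.

We then turn to the reinsurance model of \cite{BBH}, with bounded endowments and a known mean belief. In utility units, an optimal menu sells exposure to a single index at a convex premium, truncated by limited liability (Theorem \ref{thm:index}). For smooth utilities and interior endowments, the principal keeps asymptotically one half of the gains from trade as these become small. The fraction does not depend on the utilities, the endowments or the state space (Theorem \ref{thm:half}). For a logarithmic agent and a risk-neutral principal, linear prices are optimal among all mechanisms. They separate all types, while a second optimal menu pools all types that assign the same expectation to the index (Theorem \ref{thm:log}).

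The closest earlier work is by Brooks and Du \cite{BD1,BD2}. For several agents, finitely many states and a known distribution of the state, they bound the guarantee of a mechanism with ordered actions by a \emph{strategic virtual objective}. They also show that nothing is lost by using this bound. Our objective \eqref{eq:gc} is its single-agent version. In their setting, the equality of values in Theorem \ref{thm:path} is essentially the single-agent case of their dual reduction. That theorem adds attainment, general spaces and general variational preferences. To our knowledge, the sharp bound on menu size and the three results on risk sharing are new.

Robustly optimal selling mechanisms are known for one good \cite{Carrasco,Du}, where they are linked to buyer-optimal learning \cite{RS}, and for several goods under particular forms of ambiguity \cite{Carroll,CZ,DR}. Ambiguity with common values is studied in \cite{Auster}, and ambiguity about a buyer's beliefs in sequential screening in \cite{Sang}.

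Section \ref{sec:ex} introduces the examples, Section \ref{sec:abs} states the general results, and Section \ref{sec:app} applies them. Section \ref{sec:concl} discusses their scope and the origin of the methods. Two abstract results are collected in Appendix \ref{app:A}; the remaining proofs are in Appendix \ref{app:B}.

\section{Motivating Examples}\label{sec:ex}

Fix a probability space $(\Omega,\mathcal F,Q)$. A belief is a probability measure $P\ll Q$, identified with its density in $L^1(Q)$.

\subsection{Reinsurance with a private belief}\label{sec:re}

The agent and the principal have bounded endowments $e_a,e_p\ge0$ and continuous concave utilities $u,v:\RR_+\to\RR$. Here $u$ is strictly increasing and $v$ is nondecreasing. Following \cite{BBH}, we describe a contract by the agent's utility in each state. The contract space and the no-trade contract are
\[
C=\{c\in L^\infty(Q): u(0)\le c\le u(e_a+e_p)\},\qquad \hat c=u(e_a).
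\]
The set $C$ is convex and weak$^*$ compact. The agent's type can be any belief $P$. The principal has a fixed belief $P'$ equivalent to $Q$, and
\begin{equation}\label{eq:re}
U(P,c)=E_P[c],\qquad V(c)=E_{P'}\big[v(e_a+e_p-u^{-1}(c))\big].
\end{equation}
With the $L^1$-norm on types, $U$ is jointly continuous. The function $V$ is bounded, concave, nonincreasing and continuous for convergence in probability. It is therefore weak$^*$ upper semicontinuous on $C$.

The principal knows only the mean $\bar P$ of the agent's belief, and $\bar P$ is equivalent to $Q$. For instance, the agent started from $\bar P$ and then observed a signal about which she knows nothing. She maximizes her lowest expected utility over all type distributions with this mean.

\subsection{Reinsurance with common values}\label{sec:cv}

If the principal would share the agent's belief on learning his information, then $P'$ in \eqref{eq:re} is replaced by $P$. Her utility is now affine in the type, concave in the contract and jointly upper semicontinuous. She may also know that the agent's information is limited, say that $\frac12\le \mathrm dP/\mathrm d\bar P\le2$. The type space is then a smaller closed convex set of beliefs.

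\subsection{A broker and a logarithmic agent}\label{sec:broker}

Finally, let $u=\log$, and let the principal be a risk-neutral broker with belief $Q$ and no wealth constraint. A contract is the agent's final wealth $w$, and her profit is $E_Q[e_a-w]$. In this example $e_a$, each contract, and the density of each type and of $\bar P$ are bounded and bounded away from zero. The bounds need not be uniform. Again the principal knows only $\bar P$. This contract space is not compact, so we will verify the solution directly.

\section{An Abstract Screening Problem}\label{sec:abs}

\subsection{Menus}

\begin{assumption}\label{as:1}
\begin{enumerate}
\item[(a)] The type space $\Theta$ is a nonempty closed bounded convex subset of a Banach space. The contract space $C$ is a compact convex subset of a Hausdorff locally convex space, and it contains the outside option $\hat c$.
\item[(b)] The agent's utility $U:\Theta\times C\to[0,1]$ is jointly continuous and affine in each variable.
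\item[(c)] The principal's utility $V:\Theta\times C\to[0,1]$ is jointly upper semicontinuous, convex in $\theta$ and concave in $c$.
\end{enumerate}
\end{assumption}

A \emph{menu} is a nonempty closed set $D\subset C$. The indirect utilities are
\[
U^*(\theta,D)=\max_{c\in D}U(\theta,c),\qquad
V^*(\theta,D)=\max\{V(\theta,c):c\in D,\ U(\theta,c)=U^*(\theta,D)\}.
\]
By Berge's theorem, $V^*(\cdot,D)$ is upper semicontinuous. The set
\[
G(D)=\{c\in C:U(\theta,c)\le U^*(\theta,D)\text{ for all }\theta\in\Theta\}
\]
is compact, convex and contains $D$. The menu is \emph{individually rational} if $\hat c\in G(D)$.

\subsection{The principal's priors}

A \emph{prior} is a Radon probability measure $\kappa$ on $\Theta$. Let $\pi_1,\dots,\pi_m\ge0$ be Borel functions on $\Theta$ with sum one. The associated \emph{garbling} of $\kappa$ is
\[
\kappa^\pi=\sum_{j:\,p_j>0}p_j\delta_{\theta_j},\qquad
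p_j=\int\pi_j\dd\kappa,\qquad \theta_j=\frac1{p_j}\int\theta\,\pi_j(\theta)\dd\kappa(\theta).
\]
It is the distribution of the conditional mean of the type given a signal with likelihoods $\pi_j$.

\begin{assumption}\label{as:2}
The set $\KK$ of priors is nonempty and convex. The penalty $\alpha:\KK\to\RR$ is convex and bounded below. Every garbling $\kappa^\pi$ of a prior $\kappa\in\KK$ belongs to $\KK$ and satisfies $\alpha(\kappa^\pi)\le\alpha(\kappa)$.
\end{assumption}

Assumptions \ref{as:1} and \ref{as:2} are in force for all results of this section. The principal has variational preferences \cite{MMR}. Her value is
\begin{equation}\label{eq:W}
W=\sup_{D\text{ individually rational}}I\big(V^*(\cdot,D)\big),\qquad
I(f)=\inf_{\kappa\in\KK}\Big\{\int f\dd\kappa+\alpha(\kappa)\Big\}.
\end{equation}
By \cite[Sections 3.3 and 3.4]{BBH}, in the version for bounded $V$ and noncompact $\Theta$, this supremum is attained. It also equals the value over incentive compatible, individually rational mechanisms whose payoff to the principal is measurable.

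Let $\KK_0$ be the set of finitely supported priors in $\KK$. For $f:\Theta\to[-\infty,\infty)$, define $I_0(f)$ as in \eqref{eq:W} with $\KK_0$ in place of $\KK$. The set $\Theta_0$ of \emph{possible types} is the union of the supports of the priors in $\KK_0$.

Lemma \ref{lem:concave} in Appendix \ref{app:A} shows that the value of any menu $D$ is certified by a concave function $g\le V^*(\cdot,D)$. Concavity allows us to replace the choices of all types by one contract.

\begin{lemma}\label{lem:step}
Let $D$ be a menu and let $g:\Theta\to[-\infty,\infty)$ be concave with $g\le V^*(\cdot,D)$. For every $c\in G(D)$ and $\tau>0$ there is $c'\in G(D)$ such that
\[
U(\theta,c')-U(\theta,c)\ge\tau\big(g(\theta)-V(\theta,c')\big)\qquad\text{for all }\theta\in\Theta.
\]
\end{lemma}

\subsection{Paths of contracts}

\begin{definition}
A \emph{path} is a map $s\mapsto c_s$ from $[0,\infty)$ to $C$ that starts at $c_0=\hat c$ and is right-continuous on $(0,\infty)$. Its menu $D_c$ is the closure of its range, and its \emph{guarantee} is
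\begin{equation}\label{eq:gc}
g_c(\theta)=\inf_{0\le s<t}\frac1{t-s}\Big\{U(\theta,c_t)-U(\theta,c_s)+\int_s^tV(\theta,c_r)\dd r\Big\}.
\end{equation}
\end{definition}

The integrand is upper semicontinuous from the right on $(0,\infty)$, hence Borel. If both utilities are smooth along the path, then $g_c(\theta)=\inf_s\{V(\theta,c_s)+\partial_sU(\theta,c_s)\}$.

\begin{lemma}\label{lem:safe}
For every path, $D_c$ is individually rational and $V^*(\cdot,D_c)\ge g_c$.
\end{lemma}

\begin{theorem}\label{thm:path}
Suppose that the functions $U(\theta,\cdot)$, $\theta\in\Theta_0$, separate the points of $C$. Then
\[
W=\max_{c\text{ a path}}I_0(g_c),
\]
and $D_c$ is an optimal menu for every maximizing path.
\end{theorem}

The paths form a convex set, and $c\mapsto I_0(g_c)$ is concave. The agent's choice no longer appears in the problem. The theorem and the lemmas extend to arbitrary bounded utilities, by rescaling $\alpha$ and the parameter $s$. The range $[0,1]$ only fixes the units of the next result.

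\subsection{On finite menus}

A model has \emph{margin} $\eta>0$ if some $c^+\in C$ satisfies $U(\theta,c^+)\ge U(\theta,\hat c)+\eta$ for all $\theta$. Let $N(\eps,\eta)$ be the least $n$ with the following property: every model that satisfies Assumptions \ref{as:1} and \ref{as:2} and has margin $\eta$ admits an individually rational menu with at most $n$ contracts and value at least $W-\eps$.

\begin{theorem}\label{thm:size}
\begin{enumerate}
\item[(a)] For $\eps,\eta\in(0,1)$ and $m=\lceil5/\eps\rceil$,
\[
N(\eps,\eta)\le m^2\log(3m^2/\eta)+3.
\]
\item[(b)] There are universal constants $\gamma_0,\eps_0>0$ such that, for $0<\eps\le\eps_0$ and $0<\eta\le1/3$,
\[
N(\eps,\eta)\ge\frac{\gamma_0}{\eps^2}\log\frac1{\eps\eta}.
\]
This bound already holds for the worst-case criterion, with $V$ continuous and affine in each variable.
\end{enumerate}
\end{theorem}

For a fixed margin $\eta\le1/3$, the largest possible loss from a restriction to $n$ contracts is therefore of order $\sqrt{(\log n)/n}$. Letting $\eta\to0$ in (b) shows that the margin cannot be dropped. Neither can closedness under garbling.

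\begin{example}\label{ex:bayes}
Let $\Theta$ be the simplex in $\RR^d$ and let $\KK$ consist of the uniform prior on its vertices. Contracts are pairs $(x,\beta)\in\RR_+^d\times[0,1]$ with $\sum_ix_i\le1$, and $\hat c=0$. Put
\[
U=\beta-\sum_ix_i(1-\theta_i),\qquad V=\sum_ix_i-\beta.
\]
Both utilities lie in $[-1,1]$, and $(0,1)$ beats the outside option by one. The menu consisting of $\hat c$ and the unit vectors with $\beta=0$ earns one. Individual rationality at the $i$th vertex forces $V\le x_i$, so $n$ contracts earn at most $n/d$.
\end{example}

\section{Applications}\label{sec:app}

\subsection{The reinsurance models revisited}

After normalization, the models of Sections \ref{sec:re} and \ref{sec:cv} satisfy our assumptions, with $\KK$ the set of priors with mean $\bar P$ and $\alpha=0$. They have a positive margin if $e_p$ is bounded away from zero. Theorem \ref{thm:size}(a) then bounds the number of contracts independently of the state space. In the first model the form of an optimal path can be identified.

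\begin{theorem}\label{thm:index}
In the model of Section \ref{sec:re}, there are a random variable $h\le\max_CV$ with $E_{\bar P}[h]=W$ and a continuous convex function $a:[0,\infty)\to\RR$ with $a(0)\le0$ such that the following holds. The contracts
\[
b_s=\max\{u(0),\ u(e_a)+s\,h-a(s)\},\qquad s\ge0,
\]
belong to $C$, and the right derivative of $a$ satisfies $a'(s)\le V(b_s)$. The closure $D$ of $\{\hat c\}\cup\{b_s:s\ge0\}$ is an optimal menu, and $V^*(P,D)\ge E_P[h]$ for every belief $P$.
\end{theorem}

The agent chooses one number, his exposure $s$ to the index $h$, and pays the premium $a(s)$ in utility units. The same index bounds the principal's payoff from below, type by type. Since this bound is affine in the belief, it protects her against every prior with mean $\bar P$.

\subsection{The cost of ambiguity}

We remain in the model of Section \ref{sec:re}. If the agent were known to hold the belief $\bar P$, the principal would obtain
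\[
W^{\rm FB}=\max\{V(c):c\in C,\ E_{\bar P}[c]\ge E_{\bar P}[\hat c]\}.
\]
The gains from trade are $W^{\rm FB}-V(\hat c)$. For smooth utilities and interior endowments, they vanish when $\bar P$ is the belief $P_0$ for which $\mathrm dP_0/\mathrm dP'$ is proportional to $v'(e_p)/u'(e_a)$.

\begin{theorem}\label{thm:half}
Let $e_a,e_p$ be bounded away from zero. Let $u,v$ be three times continuously differentiable on $(0,\infty)$, with $u',v'>0$ and $u''<0$. Fix a bounded $z\ne0$ with $E_{P_0}[z]=0$, and let $\mathrm d\bar P/\mathrm dP_0=1+\delta z$. Then
\[
\lim_{\delta\downarrow0}\frac{W-V(\hat c)}{W^{\rm FB}-V(\hat c)}=\frac12 .
\]
\end{theorem}

\subsection{The broker's problem of Section \ref{sec:broker}}

Here the principal chooses among all incentive compatible, individually rational mechanisms $P\mapsto w_P$ whose profit is Borel in $P$ for the $L^1$-norm. Write $\bar p=\mathrm d\bar P/\mathrm dQ$, and for $s\ge0$ put
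\[
B=E_Q\big[\sqrt{e_a\bar p}\big],\qquad \lambda=B\sqrt{e_a/\bar p},\qquad
m(s)=E_Q\Big[\frac{e_a}\lambda\ee^{-s\lambda}\Big],\qquad w_s=\frac{e_a\ee^{-s\lambda}}{m(s)} .
\]
Let $P_s$ be the belief with density $w_s/\lambda$.

\begin{theorem}\label{thm:log}
The largest profit that the broker can guarantee is $E_Q[e_a]-B^2$.
\begin{enumerate}
\item[(a)] It is attained by offering the budget set $\{w:E_Q[w/\lambda]\le E_Q[e_a/\lambda]\}$. Type $P$ chooses $\lambda\,\mathrm dP/\mathrm dQ$, so all types are separated.
\item[(b)] It is also attained by offering $\{w_s:s\ge0\}$. The choice of type $P$ then depends only on $E_P[\lambda]$.
\item[(c)] No mechanism earns more under the prior that draws $s$ with density $B^2m(s)$ and assigns the type $P_s$. This prior has mean $\bar P$.
\end{enumerate}
\end{theorem}

For $e_a=1$, the broker quotes prices proportional to the geometric mean of her own belief and the agent's mean belief. Against the known type $\bar P$ she would earn $1-\exp(-D_1(\bar P\|Q))$, where $D_1$ is the relative entropy. Under ambiguity she earns
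\[
1-\exp\big(-D_{1/2}(\bar P\|Q)\big),\qquad D_{1/2}(\bar P\|Q)=-2\log E_Q[\sqrt{\bar p}].
\]
Ambiguity thus replaces relative entropy by the R\'enyi divergence of order one half. The agent's demand in (a) is Kelly's rule \cite{Kelly}. Profit-maximizing linear odds against Kelly bettors on a binary event are studied in \cite{Zhu}, and a betting interpretation of R\'enyi divergences is given in \cite{Sok}. What Theorem \ref{thm:log} adds is that no nonlinear mechanism guarantees more.

\section{Concluding Remarks}\label{sec:concl}

In \cite{BBH}, the continuity needed for existence trades off the size of the type space against the size of the contract space. Under Assumptions \ref{as:1} and \ref{as:2} and with a given margin, neither size enters the number of contracts needed. Theorem \ref{thm:log} also shows that optimality alone need not decide between pooling and separation.

Our assumptions are stronger than those needed for existence. The lower bound in Theorem \ref{thm:size} concerns the whole class of models and is proved in a constructed model with common values. A particular model may need fewer contracts. Theorem \ref{thm:path} says that one path generates the menu and certifies its value; it makes no claim about the dimension of the closure of that path. For general utilities, Theorem \ref{thm:index} gives the form of the contracts but no formula for the index.

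Several ideas in the proofs have earlier sources. Lemma \ref{lem:step} uses the minimax argument that links dominance and best responses \cite{Pearce}. Reading incentive multipliers as the transition rates of a Markov chain goes back to \cite{Myerson} and underlies \cite{BD2}. The exponential weights in the proofs of Theorems \ref{thm:half} and \ref{thm:log} correspond to the exponential signals of \cite{BD1}. Our lower bound rests on the fact that a Markov chain with few states is a poor clock. Classical forms of this fact appear in \cite{DD,AS}; the form we need is proved below.

\appendix
\section{Abstract Results}\label{app:A}

\subsection{A minimax theorem}

We use Fan's theorem \cite[Theorem 2]{Fan} in the following form. Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space and let $Y$ be a nonempty convex set. If $F:X\times Y\to\RR$ is concave and upper semicontinuous in $x$ and convex in $y$, then $\max_x\inf_yF=\inf_y\max_xF$.

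\subsection{Concave minorants}

\begin{lemma}\label{lem:concave}
Under Assumptions \ref{as:1}(a) and \ref{as:2}, let $f:\Theta\to[0,1]$ be upper semicontinuous. Then $I(f)=I_0(f)$. Moreover, there is a concave $g:\Theta\to[-\infty,1]$ with $g\le f$ and $I_0(g)=I(f)$. This function is finite on $\Theta_0$.
\end{lemma}

\begin{proof}
Let $\kappa\in\KK$. Split a compact set of mass at least $1-1/n$ into finitely many Borel cells of diameter at most $1/n$, and add its complement as a further cell. The conditional mean given this partition converges to $\theta$ in $\kappa$-probability. The corresponding garblings $\kappa_n$ therefore converge weakly to $\kappa$, and $\limsup_n\int f\dd\kappa_n\le\int f\dd\kappa$. Since $\alpha(\kappa_n)\le\alpha(\kappa)$, we obtain $I_0(f)=I(f)$.

Next fix $\kappa_1,\dots,\kappa_m\in\KK_0$ and a finite set $F\subset\Theta$ containing their supports. Consider the linear program that maximizes $t$ subject to
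\[
t\le\sum_{y\in F}\kappa_i(y)g_y+\alpha(\kappa_i)\quad(i\le m),\qquad
g_y\le f(x)+\ell_x(y-x)\quad(x,y\in F).
\]
The unknowns are the numbers $t,g_y$ and the linear functionals $\ell_x$ on the span of $F$. The program is feasible and bounded. By duality, its value is
\[
\sum_{x,y}n(x,y)f(x)+\sum_iq_i\alpha(\kappa_i)
\]
for a probability vector $q$ and weights $n(x,y)\ge0$ that satisfy
\[
\sum_xn(x,y)=\sum_iq_i\kappa_i(y),\qquad \sum_yn(x,y)(y-x)=0 .
\]
These equations say that $\nu(x)=\sum_yn(x,y)$ is a garbling of $\sum_iq_i\kappa_i$. The value is therefore at least $\int f\dd\nu+\alpha(\nu)\ge I(f)$. Extend the optimal $\ell_x$ linearly to the whole space and put
\[
g(\theta)=\min\Big\{1,\ \min_{x\in F}\big(f(x)+\ell_x(\theta-x)\big)\Big\}.
\]
This function is concave, satisfies $g\le f$ on $F$, and has $\int g\dd\kappa_i+\alpha(\kappa_i)\ge I(f)$ for all $i$.

The concave functions form a compact subset of $[-\infty,1]^\Theta$. Each of the conditions $g(\theta)\le f(\theta)$, $\theta\in\Theta$, and $\int g\dd\kappa+\alpha(\kappa)\ge I(f)$, $\kappa\in\KK_0$, is closed. Any finitely many of them can be met, so all can be met together. Finally, $I_0(g)>-\infty$ forces $g$ to be finite on $\Theta_0$.
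\end{proof}

\section{Proofs}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Only types in the convex set $Y=\{g>-\infty\}$ matter, and we may assume that it is nonempty. On $G(D)\times Y$ let
\[
F(c',\theta)=U(\theta,c')-U(\theta,c)+\tau\big(V(\theta,c')-g(\theta)\big).
\]
This function is concave and upper semicontinuous in $c'$, and convex in $\theta$. Given $\theta$, it is nonnegative at the contract that attains $V^*(\theta,D)$. Fan's theorem gives one $c'$ that works for all $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:safe}]
The menu contains $\hat c$. Fix $\theta$ with $\gamma=g_c(\theta)>-\infty$. Put $y(s)=U(\theta,c_s)$ and $y^*=\sup_sy(s)=U^*(\theta,D_c)$. For $\delta>0$ choose $s$ with $y(s)\ge y^*-\delta^2$. By \eqref{eq:gc},
\[
\int_s^{s+\delta}V(\theta,c_r)\dd r\ge\delta\gamma-\delta^2 .
\]
Hence $V(\theta,c_r)\ge\gamma-\delta$ for some $r\in[s,s+\delta]$. Again by \eqref{eq:gc}, $y(r)\ge y^*-\delta^2-(1+|\gamma|)\delta$. As $\delta\to0$, these contracts have a cluster point in $D_c$. It is optimal for type $\theta$ and, by upper semicontinuity, gives the principal at least $\gamma$.
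\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
By Lemmas \ref{lem:safe} and \ref{lem:concave}, every path satisfies $I_0(g_c)\le I(V^*(\cdot,D_c))\le W$. It remains to find a path with $I_0(g_c)\ge W$.

Take an optimal menu $D$ and a concave $g\le V^*(\cdot,D)$ with $I_0(g)=W$. For $\tau>0$, apply Lemma \ref{lem:step} repeatedly, starting at $x_0=\hat c$, to obtain contracts $x_1,x_2,\dots$. Put $c^\tau_s=x_{\lceil s/\tau\rceil}$. For $s<t$ and $\theta\in\Theta_0$,
\begin{equation}\label{eq:disc}
U(\theta,c^\tau_t)-U(\theta,c^\tau_s)\ge\int_{\tau\lceil s/\tau\rceil}^{\tau\lceil t/\tau\rceil}\big(g(\theta)-V(\theta,c^\tau_r)\big)\dd r\ge-M_\theta(t-s+\tau),
\end{equation}
where $M_\theta=1-g(\theta)\in[0,\infty)$. Every contract in the integral equals $c^\tau_r$ for some $r\in[s,t]$.

By Tychonoff's theorem, $c^\tau_s\to b_s$ for all $s$ along some subnet with $\tau\to0$. By \eqref{eq:disc}, the function $s\mapsto U(\theta,b_s)+M_\theta s$ is nondecreasing for each $\theta\in\Theta_0$. The map $c\mapsto(U(\theta,c))_{\theta\in\Theta_0}$ is a homeomorphism of $C$ onto a closed subset of $[0,1]^{\Theta_0}$. The right limits $b_{s+}$ therefore exist in $C$. Set $c_0=\hat c$ and $c_s=b_{s+}$ for $s>0$. This is a path.

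Fix $\theta\in\Theta_0$, $s>0$ and $\delta>0$, and write $y=U(\theta,c_\cdot)$. By upper semicontinuity, there are $\rho>0$ and a finite $F\subset\Theta_0$ such that $V(\theta,\cdot)\le V(\theta,c_s)+\delta$ on
\[
O=\{x\in C:|U(\theta',x)-U(\theta',c_s)|<\rho\text{ for all }\theta'\in F\}.
\]
Choose $t>s$ so close to $s$ that, for all $\theta'\in F$ and $r\in(s,t]$,
\[
M_{\theta'}(t-s)<\rho/3,\qquad |U(\theta',b_r)-U(\theta',c_s)|<\rho/3 .
\]
Let $s<s'<t'\le t$. Applying \eqref{eq:disc} to $\theta'$ on $[s',r]$ and on $[r,t']$ shows that, eventually along the subnet, $c^\tau_r\in O$ for all $r\in[s',t']$. The first inequality in \eqref{eq:disc} now yields
\[
U(\theta,b_{t'})-U(\theta,b_{s'})\ge(t'-s')\big(g(\theta)-V(\theta,c_s)-\delta\big).
\]
Pass to right limits and let $\delta\to0$. We find that $y'(s)\ge g(\theta)-V(\theta,c_s)$ wherever $y$ is differentiable. Since $y(s)+M_\theta s$ is nondecreasing on $[0,\infty)$, the derivative exists almost everywhere and $y(t)-y(s)\ge\int_s^ty'(r)\dd r$ for all $0\le s<t$. Thus $g_c\ge g$ on $\Theta_0$, and $I_0(g_c)\ge W$.
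\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}(a)]
Take an optimal menu $D$ and a concave $g\le V^*(\cdot,D)$ with $I_0(g)=W$. Let
\[
\tau_j=\frac{\eta}{3m^2}\,\ee^{j/m^2},\qquad n=\lceil m^2\log(3m^2/\eta)\rceil,
\]
so that $\tau_n\ge1$. Put $x_0=\hat c$, and obtain $x_j$ from $x_{j-1}$ by Lemma \ref{lem:step} with step $\tau_j$. Define
\[
b_k=\frac1m\sum_{j=k}^{k+m-1}x_j,\qquad d_k=\Big(1-\frac1m\Big)b_k+\frac1m c^+,\qquad D'=\{\hat c,d_0,\dots,d_n\}.
\]
This menu is individually rational and has the stated size. By Lemma \ref{lem:concave}, it suffices to show that $V^*(\cdot,D')\ge g-5/m$. This is clear where $g\le0$.

Fix $\theta$ with $g(\theta)>0$ and drop it from the notation. The numbers $\gamma_j=g-V(x_j)$ lie in $[-1,1]$, and any two differ by at most one. For $k<j\le k+m$ we have $1\le\tau_j/\tau_k\le1+2/m$. Using the concavity of $V$ in the last step,
\begin{equation}\label{eq:avg}
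U(x_{k+m})-U(x_k)\ge\sum_{j=k+1}^{k+m}\tau_j\gamma_j
\ge\tau_k\Big(\sum_{j=k}^{k+m-1}\gamma_j-3\Big)
\ge\tau_k\big(m(g-V(b_k))-3\big).
\end{equation}
Also $U(b_0)\ge U(\hat c)-\sum_{j=1}^{m-1}\tau_j>U(\hat c)-\eta/m$. Hence $U(d_0)>U(\hat c)$, and the agent chooses some $d_k$.

If $k<n$, then $U(b_{k+1})\le U(b_k)$, so the left side of \eqref{eq:avg} is at most zero. If $k=n$, it is at most $1\le\tau_n$. In both cases $V(b_k)\ge g-4/m$. By concavity, $V(d_k)\ge(1-1/m)V(b_k)\ge g-5/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}(b)]
We use utilities with ranges of length three. Normalizing them divides $\eps$ and $\eta$ by three, which affects only the constants. So let $\eta\in(0,1]$, let $\eps>0$ be small, and put $T=1/\eps$. Types are functions, and a contract is a lottery $\mu$ together with a bonus $\beta$:
\begin{gather*}
\Theta=\{f\in C^1[0,T]:|f|\le1,\ |f'|\le1,\ f'(T)=0\},\qquad C=\Delta([0,T])\times[0,1],\\
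U(f,(\mu,\beta))=\int f\dd\mu+\eta\beta,\qquad V(f,(\mu,\beta))=-\int f'\dd\mu-\beta .
\end{gather*}
Here $\Theta$ carries the $C^1$-norm and $\Delta([0,T])$ the topology of weak convergence. Let $\hat c=(\delta_0,0)$ and $c^+=(\delta_0,1)$. Let $\KK$ be the set of all priors and $\alpha=0$. At a maximum point $s$ of $f\in\Theta$ we have $f'(s)\le0$. The menu $\{(\delta_s,0):0\le s\le T\}$ therefore shows that $W\ge0$.

Let $D$ be a finite individually rational menu with $V^*(\cdot,D)\ge-\eps$. Denote its contracts by $c_k=(\mu_k,\beta_k)$. The type $f=0$ chooses the largest bonus, so $\beta_k\le\eps$ for all $k$.

\emph{Step 1: a Markov chain on the menu.} Call $k$ active if $c_k$ is the unique best contract for some type. Distinct contracts define distinct continuous affine functions on $\Theta$, so the types with a unique best contract are dense. Hence $U^*(\cdot,D)$ is the maximum over the active contracts. From now on all indices are active.

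Suppose that $c_k$ is optimal for $f$. Moving $f$ slightly towards a type whose unique best contract is $c_k$ makes $c_k$ uniquely optimal. By continuity, $V(f,c_k)\ge-\eps$. So the infimum of $V(\cdot,c_k)$ subject to $U(\cdot,c_j)\le U(\cdot,c_k)$, $j\ne k$, is at least $-\eps$. These constraints are strictly feasible. By the Lagrange multiplier theorem there are $\rho_{kj}\ge0$ with
\[
V(f,c_k)+\sum_{j\ne k}\rho_{kj}\big(U(f,c_j)-U(f,c_k)\big)\ge-\eps\qquad\text{for all }f\in\Theta .
\]
Let $L$ be the Markov generator with rates $\rho_{kj}$. Put $Af(k)=\int f\dd\mu_k$ and $\chi=\eps+\eta L\beta$. Since $\Theta=-\Theta$ and $\beta\ge0$,
\begin{equation}\label{eq:inter}
|LAf-Af'|\le\chi\qquad\text{for all }f\in\Theta .
\end{equation}
In particular $\chi\ge0$. Individual rationality and Fan's theorem give a probability vector $p$ with $\sum_kp_kU(f,c_k)\ge f(0)$ for all $f\in\Theta$. Let $X$ be the chain with generator $L$ and initial law $p$. Then
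\begin{equation}\label{eq:budget}
E[Af(X_0)]\le f(0)+\eta\eps,\qquad E\int_0^t\chi(X_r)\dd r\le\eps(t+\eta).
\end{equation}
The first bound uses the type $-f$. The second follows from Dynkin's formula and $0\le\beta\le\eps$.

\emph{Step 2: the chain keeps time.} Fix a scale $\ell$ with $\eta\le\ell\le1/(3200\eps)$, and put $w=160\eps\ell$. Then $w\le1/20$, and $w\le\ell/8$ because $\eps$ is small. Let $\psi(x)=\sin^2(\pi x/4)$ for $|x|\le2$ and $\psi(x)=1$ otherwise. For $0\le t\le2\ell$, the function $f_t(s)=w\,\psi((s-t)/w)$ belongs to $\Theta$, and $\partial_tf_t=-f_t'$.

Put $Y_t=Af_t(X_t)\ge0$. By \eqref{eq:inter} and Dynkin's formula, $Y_t-\int_0^t\chi(X_r)\dd r$ is a supermartingale. By \eqref{eq:budget}, $E[Y_\sigma]\le4\eps\ell=w/40$ for every stopping time $\sigma\le2\ell$. Stop when $Y$ first exceeds $w/20$. It follows that, on an event $H$ of probability at least $1/2$,
\begin{equation}\label{eq:clock}
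\mu_{X_t}\big(\{s:|s-t|\ge2w\}\big)\le\frac1{20}\qquad\text{for all }t\le2\ell .
\end{equation}

\emph{Step 3: a rotating observable with small quadratic variation.} Let $\omega=1/(20w)\ge1$ and
\[
\varphi(s)=(1-s/T)^2\ee^{\mathrm i\omega s},\qquad Z=A\varphi .
\]
Then $|Z|\le1$ and $|\varphi'-\mathrm i\omega\varphi|\le2\eps$. For every real $\vartheta$, the function $\operatorname{Re}(\ee^{\mathrm i\vartheta}\varphi)/(2\omega)$ belongs to $\Theta$. Hence \eqref{eq:inter} gives $|LZ-\mathrm i\omega Z|\le2\omega(\chi+\eps)$. Since $\operatorname{Re}(\bar Z\,\mathrm i\omega Z)=0$,
\[
\sum_{j\ne k}\rho_{kj}|Z(j)-Z(k)|^2=L|Z|^2(k)-2\operatorname{Re}(\bar Z\,LZ)(k)\le L|Z|^2(k)+4\omega(\chi(k)+\eps).
\]
Integrating along the chain and using \eqref{eq:budget}, we obtain
\begin{equation}\label{eq:qv}
E\sum_{0<t\le2\ell}|Z(X_t)-Z(X_{t-})|^2\le1+20\,\omega\eps\ell\le2 .
\end{equation}

\emph{Step 4: counting contracts.} On $H$, \eqref{eq:clock} implies that, for $t\le2\ell$,
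\[
|Z(X_t)-\ee^{\mathrm i\omega t}|\le\frac2{20}+2w\omega+\frac{2(2\ell+2w)}T\le\frac14 .
\]
Consider the intervals $[t_{j-1},t_j]\subset[\ell,2\ell]$, where $t_j=\ell+j\pi/\omega$ and
\[
1\le j\le J=\lfloor\omega\ell/\pi\rfloor=\lfloor1/(3200\pi\eps)\rfloor .
\]
On $H$, the process $\operatorname{Re}(\ee^{-\mathrm i\omega t_j}Z(X_t))$ moves from at most $-3/4$ to at least $3/4$ during the $j$th interval. Let $n_j$ be the number of states visited during this interval. The running maximum of the process rises by more than one, in at most $n_j$ jumps. Each rise is at most the modulus of the corresponding jump of $Z(X)$. By the Cauchy--Schwarz inequality, the squared jumps of $Z(X)$ in $(t_{j-1},t_j]$ sum to at least $1/n_j$.

By \eqref{eq:clock}, two visits to the same state are less than $4w$ apart. As $4w<\pi/\omega$, each state is visited in at most two of the intervals. Every state visited in $[\ell,2\ell]$ belongs to the nonrandom set
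\[
S_\ell=\{k:\mu_k([3\ell/4,3\ell))>1/2\}.
\]
Thus $\sum_jn_j\le2|S_\ell|$, and $\sum_j1/n_j\ge J^2/(2|S_\ell|)$ on $H$. Together with \eqref{eq:qv}, this gives $|S_\ell|\ge J^2/8$.

The sets $S_\ell$ are disjoint for $\ell=\eta,4\eta,4^2\eta,\dots$, and at least $\log_4(1/(3200\eps\eta))$ of these scales are admissible. Hence
\[
|D|\ge\frac{J^2}8\log_4\frac1{3200\,\eps\eta},
\]
which proves the claim for all $\eps$ below a universal constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:index}]
For a finite partition $(A_i)$ of $\Omega$ into non-null events, the prior $\sum_i\bar P(A_i)\delta_{\bar P(\cdot|A_i)}$ lies in $\KK_0$. The possible types therefore separate contracts, and Theorem \ref{thm:path} provides an optimal path $c$. Put
\[
h_{s,t}=\frac1{t-s}\Big(c_t-c_s+\int_s^tV(c_r)\dd r\Big),\qquad h=\inf\{h_{s,t}:0\le s<t\text{ rational}\}.
\]
Letting $t\to\infty$ shows that $h\le\max_CV$. Given finitely many of the $h_{s,t}$, partition $\Omega$ according to which of them is smallest. Evaluating $g_c$ under the associated prior shows that their minimum has $\bar P$-expectation at least $W$. By monotone convergence, $E_{\bar P}[h]\ge W$.

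By right-continuity, $g_c(P)\ge E_P[h]$ for all $P$. Consequently $E_{\bar P}[h]=W$, and Lemma \ref{lem:step} applies to $D_c$ with $g(P)=E_P[h]$.

Write $G=G(D_c)$. If $u(0)\le b\le c'$ and $c'\in G$, then $b\in G$. Let
\[
b(s,x)=\max\{u(0),\hat c+sh-x\},\qquad R=\{(s,x)\in[0,\infty)\times\RR:b(s,x)\in G\}.
\]
State by state, $b$ is continuous, convex and nonincreasing in $x$. So $R$ is closed, convex and stable under increasing $x$. It contains $(0,0)$, and for each $s$ it contains $(s,x)$ for all large $x$. On $R$ we have $x\ge E_{\bar P}[\hat c+sh-u(e_a+e_p)]$. Thus
\[
a(s)=\min\{x:(s,x)\in R\}
\]
is finite, convex and lower semicontinuous on $[0,\infty)$, hence continuous, and $a(0)\le0$. Put $b_s=b(s,a(s))\in G$.

Apply Lemma \ref{lem:step} to $b_s$, and test its conclusion against all beliefs $\bar P(\cdot|A)$. This gives $c'\in G$ with $c'\ge b_s+\tau(h-V(c'))$ almost surely. Hence
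\[
c'\ge b\big(s+\tau,\ a(s)+\tau V(c')\big)=:b'.
\]
It follows that $b'\in G$. Since $V$ is nonincreasing,
\[
\frac{a(s+\tau)-a(s)}\tau\le V(c')\le V(b').
\]
As $\tau\to0$, $b'\to b_s$ almost surely. Therefore $a'(s)\le V(b_s)$.

In each state, $f_s=\hat c+sh-a(s)$ is concave in $s$, and $f_0\ge u(0)$. For $s<t$ we claim that $b_t-b_s\ge f_t-f_s$. This is clear if $f_s\ge u(0)$. Otherwise $f$ decreases after $s$, and $b_t-b_s=0\ge f_t-f_s$. Hence
\[
b_t-b_s+\int_s^tV(b_r)\dd r\ge(t-s)h .
\]
The inequality persists when $b_0\ge\hat c$ is replaced by $\hat c$. The resulting path has menu $D$ and guarantee at least $E_P[h]$. Lemma \ref{lem:safe} and Theorem \ref{thm:path} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
Write $E=E_{P_0}$. After an increasing affine transformation of $V$,
\[
V(\hat c+y)=-E[y+r(y)],\qquad
r(y)=-y-\frac{u'(e_a)}{v'(e_p)}\Big(v\big(e_a+e_p-u^{-1}(\hat c+y)\big)-v(e_p)\Big).
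\]
In each state, $r$ is convex and nonnegative on an interval that contains a fixed neighborhood of zero. Both $r$ and its domain are uniformly bounded. Uniformly in the state, as $y\to0$ and $x\to0$,
\[
r(y)=\frac k2y^2+O(|y|^3),\qquad r^*(x):=\sup_y\{xy-r(y)\}=\frac{x^2}{2k}+O(|x|^3).
\]
The random variable $k=r''(0)$ is bounded and bounded away from zero. Choose the constant $z_0$ so that $\zeta=z-z_0$ satisfies $E[\zeta/k]=0$. Put $\sigma=E[\zeta^2/k]=E[z\zeta/k]>0$.

\emph{The first best.} If $E[(1+\delta z)y]\ge0$, then $-E[y]\le E[xy]$ for $x=\delta\zeta/(1+\delta z_0)$. Hence $W^{\rm FB}\le E[r^*(x)]=\delta^2\sigma/2+O(\delta^3)$. The choice $y=\delta\zeta/k-\delta^2\sigma$ is feasible and attains this bound up to $O(\delta^3)$. It remains to show that $W=\delta^2\sigma/4+o(\delta^2)$.

\emph{The upper bound.} Apply Theorem \ref{thm:index} to the transformed $V$, and put
\[
y_s=b_s-\hat c,\qquad A(s)=\int_0^sV(b_t)\dd t,\qquad \xi_s=y_s-sh+A(s),\qquad q(s)=E[r(y_s)+\xi_s].
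\]
Since $a\le A$, we have $\xi_s\ge0$. Since $h\le\max_CV$ and $E[(1+\delta z)h]=W\ge0$, the quantity $E|h|$ is bounded uniformly for small $\delta$. Thus $q(s)=O(1+s)$ and $A(s)=O(s)$, uniformly in $\delta$.

The function $A$ solves $A'=A-sE[h]-q$ with $A(0)=0$. Its linear growth forces
\[
A(s)=\int_s^\infty\ee^{s-t}\big(tE[h]+q(t)\big)\dd t,\qquad E[h]=-\int_0^\infty\ee^{-t}q(t)\dd t .
\]
By Fubini's theorem,
\[
\Big|\int_0^\infty s\ee^{-s}A(s)\dd s\Big|\le\int_0^\infty(3+t^2)\ee^{-t}q(t)\dd t .
\]
Moreover $W=(1+\delta z_0)E[h]+\delta E[\zeta h]$, and
\[
E[\zeta h]=\frac12\int_0^\infty s\ee^{-s}E\big[\zeta(y_s-\xi_s+A(s))\big]\dd s .
\]
Combining these relations gives, with a constant $K$ independent of $\delta$,
\[
W\le\int_0^\infty\ee^{-s}\Big\{\frac{\delta s}2E[\zeta y_s]-\big(1-K\delta(1+s^2)\big)q(s)\Big\}\dd s .
\]
The range $s>\delta^{-1/4}$ contributes $O(\delta^3)$. On the remaining range, the coefficient of $-q(s)$ is at least $\varrho=1-2K\sqrt\delta$, and $q(s)\ge E[r(y_s)]$. There the expression in braces is at most
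\[
\varrho\,E\Big[r^*\Big(\frac{\delta s\zeta}{2\varrho}\Big)\Big]=(1+o(1))\frac{\delta^2s^2\sigma}8,
\]
uniformly in $s$. Integration yields $W\le\delta^2\sigma/4+o(\delta^2)$.

\emph{The lower bound.} Now define
\[
h=\frac{\delta\zeta}{2k}-\frac{\delta^2\sigma}4-\delta^{5/2},\qquad
a(s)=\frac{\delta^2\sigma s^2}8+a_1(s),\qquad a_1(s)=\delta^{5/2}(2\ee^{s/2}-2-s).
\]
Let $S$ solve $a'(S)=\|h\|_\infty$. Then $S=O(\log(1/\delta))$. On $[0,S]$ we have $0\le a(s)\le s\|h\|_\infty$, so $y_s=sh-a(s)=O(\delta s)$ and $\hat c+y_s\in C$ for small $\delta$.

Write $y_s=\delta s\zeta/(2k)-\beta(s)$. The number $\beta(s)=-E[y_s]$ is $O(\delta s)$ and equals $a_1(s)+O(\delta^2s(1+s))$. Therefore
\[
E[r(y_s)]=\frac{\delta^2\sigma s^2}8+O\big(\delta s\,a_1(s)+\delta^3s(1+s)^2\big).
\]
Using $a_1'=(a_1+\delta^{5/2}s)/2$, we find
\[
V(\hat c+y_s)-a'(s)=\frac{a_1(s)+\delta^{5/2}s}2+O\big(\delta s\,a_1(s)+\delta^3s(1+s)^2\big).
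\]
For small $\delta$ this is nonnegative on $[0,S]$. The path $c_s=\hat c+y_{\min\{s,S\}}$ thus satisfies $\partial_sc_s+V(c_s)\ge h$ for $s<S$. It does so for $s>S$ as well, because $V(c_S)\ge a'(S)\ge h$. Hence $g_c(P)\ge E_P[h]$, and
\[
W\ge E[(1+\delta z)h]=\frac{\delta^2\sigma}4-\delta^{5/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Write $E=E_Q$ and $r=e_a/\lambda$. Then $E[r]=1$, $r/\lambda=\bar p/B^2$ and $E_{\bar P}[\lambda]=B^2$.

(a) The budget set contains $e_a$. For a type $P$ with density $p$ and any $w$ in the budget set, Jensen's inequality gives
\[
E_P[\log(w/(\lambda p))]\le\log E[w/\lambda]\le0,
\]
with equality throughout only for $w=\lambda p$. The profit from type $P$ is thus $E[e_a]-E_P[\lambda]$. Its average is $E[e_a]-B^2$ under every prior with mean $\bar P$.

(b) We have $w_0=e_a$. Type $P$ maximizes the concave function $-sE_P[\lambda]-\log m(s)$, whose derivative is $E_{P_s}[\lambda]-E_P[\lambda]$. The mean $E_{P_s}[\lambda]=E[w_s]$ is continuous and nonincreasing in $s$. It starts at $E[e_a]$ and tends to the essential infimum of $\lambda$.

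If $E_P[\lambda]\ge E[e_a]$, the agent chooses $s=0$ and the profit is zero. Otherwise $\lambda$ is not constant. Then $E_P[\lambda]$ exceeds its essential infimum, because $P$ is equivalent to $Q$, and the agent chooses $s$ with $E_{P_s}[\lambda]=E_P[\lambda]$. In both cases the profit is at least $E[e_a]-E_P[\lambda]$.

(c) The density of $P_s$ is $r\ee^{-s\lambda}/m(s)$, and $B^2\int_0^\infty r\ee^{-s\lambda}\dd s=\bar p$. So $B^2m$ is a probability density and the prior has mean $\bar P$. Take any mechanism, and let $\gamma(s)=E[w_{P_s}]$ be its cost at type $P_s$. We must show that $\int_0^\infty m\gamma\dd s\ge1$, and we may assume that this integral is finite. Put
\[
x_s=\log\frac{w_{P_s}}{e_a},\qquad x_s^*=\log\frac{w_s}{e_a}=-s\lambda-\log m(s),\qquad y(s)=E[r\ee^{-s\lambda}x_s].
\]
Individual rationality gives $y\ge0$. Incentive compatibility gives $y(s)=\sup_tE[r\ee^{-s\lambda}x_t]$, so $y$ is lower semicontinuous. By concavity of the logarithm,
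\begin{equation}\label{eq:log}
x_s\le x_s^*-1+\frac{w_{P_s}}{w_s}.
\end{equation}
It follows that $y(s)\le K\,m(s)(1+s+\gamma(s))$ for a constant $K$. In particular, $y$ is integrable.

For $\tau>0$ let $r_\tau=r(1-\ee^{-\tau\lambda})/\tau$, so that $0\le r_\tau\le e_a$. The incentive constraint of type $P_{s+\tau}$ and \eqref{eq:log} give
\[
\frac{y(s)-y(s+\tau)}\tau\le E[r_\tau\ee^{-s\lambda}x_s]\le E[r_\tau\ee^{-s\lambda}(x_s^*-1)]+m(s)\gamma(s).
\]
The integral of the left side over $[0,\infty)$ is $\tau^{-1}\int_0^\tau y\dd s\ge0$. Let $\tau\to0$. Since $r_\tau\to r\lambda$, dominated convergence yields
\[
\int_0^\infty m\gamma\dd s\ge\int_0^\infty E\big[r\lambda\ee^{-s\lambda}(1+s\lambda+\log m(s))\big]\dd s=1+1+\int_0^1\log t\dd t=1 .
\]
Here we substituted $t=m(s)$, using $E[r\lambda\ee^{-s\lambda}]=-m'(s)$. The expected cost is therefore at least $B^2$, and the expected profit is at most $E[e_a]-B^2$.
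\end{proof}

\end{document}
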